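# THE WORST-CASE RATE OF SIMULATED ANNEALING FOR GIVEN TRANSITION ENERGIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{I,J\}$ partition the finite state space of an annealing chain with an irreducible proposal matrix. Let $U_{Ij}$ and $U_{jI}$ be the least total climbs from $I$ to $j\in J$ and back, and take the schedule $T/\log k$ with $T>U^*=\max_j U_{jI}$. Gelfand and Mitter state that if $\gamma=\min_j[U_{Ij}-U_{jI}]>0$, then the chain is in $J$ at time $k$ with probability $O(k^{-\gamma/T})$. We show that this is false. Convergence fails on four states, and the rate fails on seven states with symmetric proposals.

We then find the exact worst-case rate, for general and for symmetric proposals, given $\min_j U_{Ij}$ and the two transition energies of each local minimum in $J$, when $\gamma>0$. With general proposals and $n$ such minima, $\gamma$ must in the worst case be reduced by exactly $(1-2^{1-n})U^*$. The condition $U_{Ij}>\kappa U_{jI}$ for all $j\in J$ guarantees convergence if and only if $\kappa^n\ge(1+\kappa)^{n-1}$.

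## 1. Introduction

Simulated annealing [1] searches for states of low energy by running a Metropolis chain at a falling temperature. Let $\Omega$ be a finite set with energies $U_i$, and let $Q=[q_{ij}]$ be an irreducible stochastic matrix. For $0<\epsilon<1$ let $P(\epsilon)$ be the stochastic matrix with
$$p_{ij}(\epsilon)=q_{ij}\,\epsilon^{\max[0,\,U_j-U_i]},\qquad j\ne i .$$
The *annealing chain* $\{x_k\}$ has an arbitrary initial distribution and uses $P(\epsilon_k)$ at time $k$, where $\epsilon_k=e^{-1/T_k}$. Throughout, $T_k=T/\log k$ for large $k$, so that $\epsilon_k=k^{-1/T}$. We write $p_j^{(k)}=P\{x_k=j\}$, and $S^*$ for the set of global minima.

Hajek [3] determined the values of $T$ for which $P\{x_k\in S^*\}\to1$. He assumed *weak reversibility*: if $i$ can reach $j$ without exceeding a given energy, then $j$ can reach $i$ without exceeding it. Gelfand and Mitter [2] allowed any $Q$ and any partition $\{I,J\}$ of $\Omega$. They worked with the *transition energy* $U_{xy}$, the least sum of uphill increments along a path from $x$ to $y$. Put
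$$U^*=\max_{j\in J}U_{jI},\qquad \gamma=\min_{j\in J}\,[U_{Ij}-U_{jI}].$$
Their Theorem 4.2 asserts that if $\gamma>0$ and $T>U^*$, then
$$P\{x_k\in J\}=O(k^{-\gamma/T}).\tag{1.1}$$
Its other hypotheses hold whenever $Q$ is irreducible with positive diagonal.

Tsitsiklis [4], Chiang and Chow [5], Connors and Kumar [6], and Trouvé [7] later described the asymptotics of a given chain from its full matrix of costs; see also Catoni [8]. Tests that need less information have been developed in evolutionary game theory. The closest to (1.1) is Ellison's radius–coradius theorem [9], which was followed by the work of Rozen [10] and of Levine and Modica [11]. In a similar spirit, Maes and Netočný [12] give optimal bounds on stationary probabilities from the heat released along paths.

We ask what the numbers $U_{Ij}$ and $U_{jI}$ can guarantee. They do not guarantee (1.1), and we know of no published correction. An individual counterexample could be checked with the general theory just cited. Our main contribution is the exact solution of the extremal problem.

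Section 2 defines the correct exponents and gives two small counterexamples. Section 3 develops estimates on the time window $[k/2,k]$. Section 4 proves the upper bounds, constructs matching examples for all admissible data, and derives the sharp constants. It also shows that the resulting test strictly strengthens Ellison's.

## 2. Notation and Preliminaries

We call $(\Omega,U,Q,I)$ a *landscape*; both $I$ and $J$ are nonempty. An *edge* is a pair $i\ne j$ with $q_{ij}>0$. Its *cost* is $c_{ij}=\max[0,U_j-U_i]$, and it is *free* if $c_{ij}=0$. Thus $U_{xy}$ is the least cost of a path from $x$ to $y$. A set in place of an index means a minimum over that set. Write
$$A_j=U_{Ij},\qquad B_j=U_{jI},\qquad U_*=U_{IJ},$$
with $A=B=0$ on $I$. Every edge satisfies $c_{xy}\ge A_y-A_x$.

A *well* is a closed communicating class of the graph of free edges that is contained in $J$. It is a local minimum, possibly a flat one. Choose one state in each well and call these states $1,\dots,n$. Then $B_m>0$ for $m=1,\dots,n$. Every $j\in J$ has a free path to $I$ or to some $m$, so
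$$B_j=0,\qquad\text{or}\qquad A_j\ge A_m\ \text{ and }\ B_j\le B_m\ \text{ for some } m.\tag{2.1}$$
The *profile* of the landscape consists of $U_*$ and the pairs $(A_m,B_m)$. By (2.1) it determines $U^*$ and $\gamma$.

For $\theta\ge0$ let
$$E_\theta=\bigcup_{m=1}^n\big[\,A_m\vee\theta,\ (A_m\vee\theta)+B_m\,\big],\qquad g_\theta(x)=\text{the length of }[0,x]\setminus E_\theta,$$
where $\vee$ denotes the maximum. The function $g_\theta$ is continuous and nondecreasing, and $g_\theta(x)=x$ for $x\le\theta\vee U_*$. Our exponent is
$$\Gamma_\theta=\min_{j\in J}\,[g_\theta(A_j)-B_j]=\min\Big\{U_*,\ \min_m\,[g_\theta(A_m)-B_m]\Big\}.\tag{2.2}$$
The second equality follows from (2.1). Clearly $\Gamma_\theta\le\gamma$. We shall use $\theta=0$ for general $Q$ and $\theta=T$ for symmetric $Q$.

The reason for deleting intervals is that a chain which has entered well $m$ may stay there for about $\epsilon^{-B_m}$ steps. It then has that many attempts to move farther from $I$, which can cancel an amount $B_m$ of the remaining cost.

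In all our examples $q_{ij}=1/|\Omega|$ on each edge, and the rest of each row is placed on the diagonal.

**Example 2.1** Take states $z_1,\dots,z_4$ with energies $0,3,5,1$ and edges
$$z_1\to z_2\to z_3\to z_1,\qquad z_3\leftrightarrow z_4 .$$
Let $I=S^*=\{z_1\}$. The wells $z_2,z_4$ have pairs $(3,2)$ and $(5,4)$, and $U_*=3$. Hence $\gamma=1$ and $U^*=4$, but $\Gamma_0=-1$. We shall see that $\liminf P\{x_k\in I\}=0$ for every $T>4$.

**Example 2.2** Take a path $z_1,\dots,z_7$ with edges in both directions and energies
$$0,\ 3,\ 2,\ 3,\ 1,\ 3,\ -2 .$$
Here $Q$ is symmetric. Let $I=\{i:U_i\le0\}$. The wells $z_3,z_5$ have pairs $(3,1)$ and $(4,2)$, and $U_*=3$. Hence $\gamma=U^*=2$. For $2<T<3$ we have $\Gamma_T=1$, and we shall see that $P\{x_k\in J\}$ has exact order $k^{-1/T}$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote bounds up to positive constants, valid for large $k$ or small $\epsilon$. In a statement about time $k$, $\epsilon$ means $\epsilon_k$.

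For nonempty $D\subset\Omega$ and $x,j\notin D$, let $G^D_{xj}$ be the expected number of visits to $j$ before hitting $D$, for the homogeneous chain $P(\epsilon)$ started at $x$. The reciprocal of $G^D_{jj}$ is the probability of reaching $D$ from $j$ without returning to $j$. Following a cheapest self-avoiding path gives
$$G^D_{xj}\le G^D_{jj}\lesssim\epsilon^{-U_{jD}}.\tag{2.3}$$
For $i\in D$ put
$$H^D_{ij}=\sum_{z\notin D}p_{iz}(\epsilon)\,G^D_{zj}.$$
This is the expected number of visits to $j$, starting from $i$, before the return to $D$.

## 3. Finite-time Behavior

Between times $k/2$ and $k$, each off-diagonal transition probability changes by a bounded factor. The following lemma lets us replace the annealing chain by a homogeneous one on that window. Insensitivity to bounded factors is also a theme of [4]. The form we need is proved in the Appendix.

**Lemma** Let $P,P_0,P_1,\dots$ be stochastic matrices on $\Omega$, with $P$ irreducible. Assume that the off-diagonal entries of each $P_s$ are within a factor $K$ of those of $P$. Let $G$ be the Green matrix of $P$ killed on a nonempty set $D$. Let $R^{s,k}$ be the product of the restrictions of $P_s,\dots,P_{k-1}$ to $\Omega\setminus D$, with $R^{k,k}$ the identity. Then there is a constant $C=C(K,|\Omega|)$ such that, entrywise,

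(i) $\sum_{k\ge s}R^{s,k}\le CG$ for every $s$,

(ii) $\sum_{s\le k}R^{s,k}\le CG$ for every $k$.

**Proposition 3.1** Let $D\ne\emptyset$, $j\notin D$ and $k'=\lfloor k/2\rfloor$. Then
$$p_j^{(k)}\lesssim\rho_k+\sum_{i\in D}H^D_{ij}\max_{k'\le s<k}p_i^{(s)},\tag{3.1}$$
where $\rho_k\lesssim\epsilon^{\,T-U_{jD}}$. If $D\supset I$ and $T>U^*$, then $\rho_k$ tends to zero faster than every power of $k$.

**Proof** Apply the Lemma with $P=P(\epsilon_k)$, with $P_s=P(\epsilon_s)$ for $k'\le s<k$, and with $P_s=P$ otherwise. The factor $K$ does not depend on $k$.

Let $\rho_k$ be the probability that the chain avoids $D$ at times $k',\dots,k$ and that $x_k=j$. Splitting at the last visit to $D$ gives
$$p_j^{(k)}=\rho_k+\sum_{s=k'}^{k-1}\ \sum_{i\in D}\sum_{z\notin D}p_i^{(s)}\,p_{iz}(\epsilon_s)\,R^{s+1,k}_{zj}.$$
Now (3.1) follows from Lemma (ii).

For each $s\in[k',k]$ we have $\rho_k\le\sum_xR^{s,k}_{xj}$. We sum over $s$, a device used for homogeneous chains in [13]. Lemma (ii) and (2.3) give $k\rho_k\lesssim\epsilon^{-U_{jD}}$. Since $1/k=\epsilon^T$, this is the first bound on $\rho_k$.

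If $D\supset I$, then Lemma (i) and (2.3) bound the mean time to hit $D$, from any state and time, by $C\epsilon^{-U^*}$. Each block of $\lceil2C\epsilon^{-U^*}\rceil$ steps therefore hits $D$ with conditional probability at least $1/2$. Hence $\rho_k\le2\exp(-bk^{1-U^*/T})$ for some $b>0$. ∎

**Proposition 3.2** Let $a>0$ and $D=I\cup\{m\in\{1,\dots,n\}:A_m<a\}$. If $A_j\ge a$, then
$$H^D_{ij}\lesssim\epsilon^{\,a-A_i-B_j},\qquad i\in D .$$

**Proof** Let $L=\{x:A_x\ge a\}$, and let $h$ be the probability that the homogeneous chain started at $i$ enters $L$ before returning to $D$. Then
$$H^D_{ij}\le h\,G^D_{jj}\lesssim h\,\epsilon^{-B_j}.$$
The set $D\cup L$ contains $I$ and $1,\dots,n$. Every other state $x$ thus has a free path to it, and $G^{D\cup L}_{xx}\lesssim1$ by (2.3).

Erase the loops of a trajectory from $i$ to $L$ by successive last exits (cf. [14, Proposition 2.8]). The loops at an intermediate state $x$ have total weight at most $G^{D\cup L}_{xx}$. So $h$ is at most a constant times the sum of the probabilities of the self-avoiding paths from $i$ to $L$. Each of these finitely many paths costs at least $a-A_i$. ∎

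The next proposition supplies all our lower bounds.

**Proposition 3.3** Let $l\ne m$ be any two states, and suppose that every edge out of $m$ costs at least $b$, where $0\le b<T$. If $p_l^{(k)}\gtrsim\epsilon^u$, then
$$p_m^{(k)}\gtrsim\epsilon^{\,u+U_{lm}-b}.$$

**Proof** Fix a cheapest self-avoiding path from $l$ to $m$, with $d$ steps, and let $N=\lceil\epsilon^{-b}\rceil=o(k)$. For $t=0,\dots,N-1$ consider the event that the chain is at $l$ at time $k-t-d$, follows this path, and then stays at $m$ for $t$ steps. These events are disjoint, since they have different times of last entrance into $m$.

The probability of staying for $t$ steps is bounded below. Indeed, it is at least $(1-C\epsilon^b)^N$ if $b>0$, while $t=0$ if $b=0$. Each of the $N$ events therefore has probability $\gtrsim\epsilon^{u+U_{lm}}$, uniformly in $t$. ∎

**Remarks on Proposition 3.3** (1) In Example 2.1 let $T>4$, and suppose that $p^{(k)}_{z_1}\gtrsim1$. Then $p^{(k)}_{z_2}\gtrsim\epsilon^{3-2}$, and hence $p^{(k)}_{z_4}\gtrsim\epsilon^{1+2-4}\to\infty$. This is impossible, so $\liminf p_{z_1}^{(k)}=0$.

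(2) In Example 2.2 let $2<T<3$. Since $\sum k^{-3/T}<\infty$, the chain has positive probability of reaching $z_1$ and never leaving. Thus $p^{(k)}_{z_1}\gtrsim1$, which gives $p^{(k)}_{z_3}\gtrsim\epsilon^2$ and then $p^{(k)}_{z_5}\gtrsim\epsilon$. This contradicts (1.1). The matching upper bound is given by Theorem 4.1.

(3) The proof in [2] breaks down at part (ii) of its Lemma, which claims the bound $O(k^{\alpha-\beta})$ for sums of the form
$$\sum_{s\le k}(k+1-s)^r s^{-\beta}\prod_{s<t\le k}(1-at^{-\alpha}).$$
For $0<\alpha<1$, the terms with $k-s\le k^\alpha$ alone have total order $k^{(r+1)\alpha-\beta}$. The claim therefore fails for $r\ge1$.

## 4. Asymptotic Analysis

We begin with the replacement for (1.1).

**Theorem 4.1** Let $T>U^*$, and assume either

(a) $\theta=0$, or

(b) $Q$ is symmetric and $\theta=T$.

Then $p_j^{(k)}\lesssim\epsilon^{\,g_\theta(A_j)-B_j}$ for every $j\in J$. Consequently
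$$P\{x_k\in J\}=O(k^{-\Gamma_\theta/T}).$$

**Proof** Write $g=g_\theta$. We use induction on the finitely many values of $A_j$. Let $a\le A_j$ be the least nonnegative number with $g(a)=g(A_j)$.

First suppose that $a\le\theta$. Then $g(A_j)=a\le\min[A_j,\theta]$. In case (a) the claim is trivial, since $\epsilon^{-B_j}\ge1$.

In case (b), choose $i\in I$ with $U_{ji}=B_j$ and take $D=\{i\}$. The invariant distribution $\pi$ of $P(\epsilon)$ is proportional to $\epsilon^{U}$, so
$$H^D_{ij}=\pi_j/\pi_i=\epsilon^{U_j-U_i}.$$
Reversing paths shows that $U_j-U_i=U_{ij}-U_{ji}\ge A_j-B_j$. Proposition 3.1 now gives
$$p_j^{(k)}\lesssim\epsilon^{T-B_j}+\epsilon^{A_j-B_j}\lesssim\epsilon^{g(A_j)-B_j}.$$

Next suppose that $a>\theta$, and take $D$ as in Proposition 3.2. If $A_m<a$, then the interval of $E_\theta$ belonging to $m$ starts before $a$. It cannot extend beyond $a$, for then $g$ would be constant just to the left of $a$. It therefore lies in $[A_m,a]$, and
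$$g(a)\le g(A_m)+a-A_m-B_m .$$
By the induction hypothesis and Proposition 3.2, the term $i=m$ in (3.1) is
$$\lesssim\epsilon^{\,g(A_m)-B_m}\,\epsilon^{\,a-A_m-B_j}\le\epsilon^{\,g(a)-B_j}.$$
Each term with $i\in I$ is $\lesssim\epsilon^{a-B_j}\le\epsilon^{g(a)-B_j}$, and $\rho_k$ is negligible. Since $g(a)=g(A_j)$, the induction is complete. ∎

**Remarks on Theorem 4.1** (1) With at most one well, $\Gamma_\theta=\gamma$ and (1.1) is correct.

(2) Since $g_T(x)\ge\min[x,T]$, we have
$$\Gamma_T\ge\min[\gamma,\ T-U^*].\tag{4.1}$$
For symmetric $Q$, the convergence asserted in [2] is therefore true, and so is the rate when $T\ge U^*+\gamma$.

(3) The proof also applies to time-dependent proposal matrices whose off-diagonal entries stay within a fixed factor of those of $Q$.

We now show that both exponents are exact. Call a list of numbers an *admissible profile* if $n\ge1$, and $0<U_*\le A_m$ and $B_m>0$ for all $m$. Every landscape with $\gamma>0$ and at least one well has such a profile.

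Fix an admissible profile and $\theta\ge0$. Put $A_0=B_0=0$ and
$$f_m=g_\theta(A_m),\qquad u_m=f_m-B_m,\qquad m=0,\dots,n .$$
Then $U_*\le f_m\le A_m$ for $m\ge1$.

Give each $m\ge1$ a *parent* $\sigma(m)$. If $A_m\le\theta$, let $\sigma(m)=0$. Otherwise let $\sigma(m)$ maximize $(A_l\vee\theta)+B_l$ over those $l\in\{0,\dots,n\}$ with $A_l<A_m$. Following parents always leads to $0$.

With $l=\sigma(m)$, the set $E_\theta\cap(A_l,A_m)$ is contained in $[A_l\vee\theta,(A_l\vee\theta)+B_l]$. Hence $f_m-f_l\ge A_m-A_l-B_l$. Also $f_m\ge f_l$, and so
$$f_m-u_l\ \ge\ \max[\,B_l,\ A_m-A_l\,],\qquad l=\sigma(m).\tag{4.2}$$

Define the *skeleton* to be the following tree, with all edges in both directions:

- states $m=0,\dots,n$, of energy $u_m$;
- for each $m\ge1$, a state $v_m$ of energy $f_m$, joined to $\sigma(m)$ and to $m$;
- a state $e$ of energy $U_*$, joined to $0$.

Each landscape built below has $0\in I$ and $e,1,\dots,n\in J$, and has the following properties.

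(P1) The edge $0\to e$ costs $U_*$. For each $m\ge1$ there are paths of cost $f_m-u_{\sigma(m)}$ from $\sigma(m)$ to $m$, of cost $A_m$ from $I$ to $m$, and of cost $B_m$ from $m$ to $I$.

(P2) Every edge out of $m\ge1$ costs at least $B_m$. Every other state of $J$ has a free edge to one of $0,\dots,n$.

(P3) There is a function $\phi$ with $\phi=0$ on $I$, $\phi\ge U_*$ on $J$ and $\phi(m)=A_m$, such that $c_{xy}\ge\phi(y)-\phi(x)$ on every edge.

On the skeleton, (P2) and (P3) follow from (4.2), with $\phi(v_m)=A_m$ and $\phi(e)=U_*$.

By (P2) the wells are exactly $\{1\},\dots,\{n\}$. Property (P1) bounds the transition energies in the profile from above, and (P2) and (P3) bound them from below. The landscape therefore has the prescribed profile.

Moreover, let $T>U^*$ and suppose that $p_0^{(k)}\gtrsim1$. Applying Proposition 3.3 from parent to child gives $p_m^{(k)}\gtrsim\epsilon^{u_m}$ for all $m$. Applying it with $b=0$ gives $p_e^{(k)}\gtrsim\epsilon^{U_*}$. By (2.2),
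$$\liminf_k p_0^{(k)}>0\quad\Longrightarrow\quad P\{x_k\in J\}\gtrsim k^{-\Gamma_\theta/T}.\tag{4.3}$$

**Theorem 4.2** Every admissible profile is the profile of a weakly reversible landscape, and of a landscape with $I=S^*$, each having the following properties for every $T>U^*$:

(i) if $\Gamma_0>0$, then $P\{x_k\in J\}\asymp k^{-\Gamma_0/T}$;

(ii) if $\Gamma_0\le0$, then $P\{x_k\in I\}$ does not tend to $1$.

In case (i) the weakly reversible landscape also has $I=S^*$.

**Proof** Take $\theta=0$ and $I=\{0\}$.

For the first landscape, add to the skeleton an edge $v_m\to0$ for each $m\ge1$. Also add a state $v'_m$ of energy $A_m$, joined in both directions to $0$ and to $m$, and put $\phi(v_m')=A_m$. The path $0\to v_m'\to m$ costs $A_m$, and the path $m\to v_m\to0$ costs $B_m$. The edge $m\to v_m'$ costs $A_m-u_m\ge B_m$. Thus (P1)–(P3) hold.

Only the edges $v_m\to0$ can lack a reverse edge. The skeleton leads from $0$ to $v_m$ through energies at most $f_m$, so the landscape is weakly reversible. If $\Gamma_0>0$, then every state other than $0$ has positive energy, and $I=S^*$.

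For the second landscape, keep $0$, $e$ and the edges between them. Give $1,\dots,n$ the common energy $U_*/2$. For each $m\ge1$ add three one-way routes:

- from $\sigma(m)$ to $m$, with climb $f_m-u_{\sigma(m)}$;
- from $0$ to $m$, with climb $A_m$;
- from $m$ to $0$, with climb $B_m$.

Each route has two edges and its own midpoint, whose energy is that of the starting state plus the climb. All climbs are positive, and those from $0$ are at least $U_*$, so each second edge is free. Put $\phi=A_m$ at these three midpoints. Then (P1)–(P3) follow from (4.2), and $S^*=\{0\}$.

Consider either landscape. If $\Gamma_0>0$, then Theorem 4.1 gives the upper bound in (i) and shows that $p_0^{(k)}\to1$. The lower bound follows from (4.3). If $\Gamma_0\le0$, then $p_0^{(k)}\to1$ would contradict (4.3). ∎

**Remark on Theorem 4.2** If $T<U^*$, then in either landscape the chain has positive probability of remaining forever in a well with $B_m=U^*$. So the threshold $U^*$ cannot be lowered either. We do not treat $T=U^*$.

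**Theorem 4.3** Take an admissible profile with $\gamma>0$, and let $T>U^*$ and $\eta>0$. Then there is a landscape with this profile such that

(a) $Q$ is symmetric and its edges form a tree,

(b) $I=\{i:U_i\le0\}$,

(c) $P\{x_k\in J\}\gtrsim k^{-(\Gamma_T+\eta)/T}$.

**Proof** Take $\theta=T+\eta/n$. In passing from $E_T$ to $E_\theta$ each interval moves by at most $\eta/n$, so $\Gamma_\theta\le\Gamma_T+\eta$.

For each $m$ with $A_m>\theta$, add to the skeleton a state $i_m$ of energy $f_m-A_m\le0$, joined in both directions to $v_m$. Let $I$ consist of $0$ and these new states. The path $i_m\to v_m\to m$ costs $A_m$, and its reverse costs $B_m$. When $A_m\le\theta$, the same holds with $0$ in place of $i_m$. Thus (P1)–(P3) and (a) hold. Since
$$u_m\ge\min[A_m,\theta]-B_m>0,\qquad m\ge1,$$
we also have (b). By (4.3), it remains to show that $\liminf p_0^{(k)}>0$.

Let $\Omega_0$ consist of $0$, $e$, and the states $m,v_m$ with $m\ge1$ and $A_m\le\theta$. Every edge leaving $\Omega_0$ ends at energy at least $\theta$. Let $\{y_k\}$ be the annealing chain on $\Omega_0$ that rejects all such moves. Its proposal matrix is symmetric and irreducible, and its transition energies to $0$ are at most $U^*$. Proposition 3.1, with $D=I=\{0\}$, gives
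$$P\{y_k=j\}\lesssim\epsilon^{U_j},\qquad j\ne0 .$$
In particular $P\{y_k=0\}\to1$. For large $k_1$, conditioning on $y_{k_1}=0$ therefore at most doubles these bounds.

The transition matrices of $\{x_k\}$ killed on leaving $\Omega_0$ are entrywise at most those of $\{y_k\}$. Given $x_{k_1}=0$, the probability of ever leaving $\Omega_0$ is thus at most
$$C\sum_{k\ge k_1}k^{-\theta/T},$$
with $C$ independent of $k_1$. Since $\theta>T$, we can choose $k_1\ge|\Omega|$ making this less than $1/2$. By the same comparison, the probability of not having left by time $k$ and being away from $0$ tends to zero. Hence
$$\liminf_k P\{x_k=0\mid x_{k_1}=0\}\ge1/2 .$$
Finally $p_0^{(k_1)}>0$, because $Q$ is irreducible with positive diagonal. ∎

We next express these results in the constants of [2]. The *best exponent* of a class of landscapes, for a given $T$, is the largest $\alpha$ such that $P\{x_k\in J\}=O(k^{-\alpha/T})$ for every member of the class.

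**Proposition 4.1** Let $\delta\ge0$, $\kappa>0$ and $r=1+1/\kappa$. If $A_m\ge\delta+\kappa B_m$ for all $m$, then
$$g_0(A_m)\ge\delta+\kappa r^{1-n}B_m,\qquad m=1,\dots,n .$$
For the profile
$$B_m=r^{m-n}U^*,\qquad A_m=\delta+\kappa B_m,\qquad U_*=A_1,\tag{4.4}$$
we have $\Gamma_0=\delta+(\kappa r^{1-n}-1)U^*$.

**Proof** We claim that $N$ intervals of the form $[y,ry]$, $y>0$, leave a length at least $x/r^N$ of $[0,x]$ uncovered. This is clear if no interval starts before $x$. Otherwise let $y<x$ be the last such starting point. By induction on $N$, the uncovered length is at least
$$y/r^{N-1}+\max[0,\,x-ry]\ \ge\ x/r^N .$$

After translation by $-\delta$, each interval of $E_0$ is contained in one of this form. At most $n-1$ intervals of $E_0$ start before $A_m$, and $[0,\delta]$ is uncovered. Thus $g_0(A_m)\ge\delta+(A_m-\delta)r^{1-n}$, which gives the inequality.

In (4.4) we have $A_m+B_m=A_{m+1}$ for $m<n$. Hence $g_0(A_m)=A_1$ for all $m$, and $\Gamma_0=A_1-U^*$. ∎

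**Corollary 4.1** Consider the landscapes with $n\ge1$ wells and given values $\gamma>0$ and $U^*>0$. Let $T>U^*$ and
$$\gamma_n=\gamma-(1-2^{1-n})\,U^*.$$

(i) All of them satisfy $P\{x_k\in I\}\to1$ if and only if $\gamma_n>0$. In that case their best exponent is $\gamma_n$.

(ii) The best exponent of those with symmetric $Q$ is
$$\min\big[\gamma,\ \max[\gamma_n,\ T-U^*]\big].$$

**Proof** Take $\kappa=1$ and $\delta=\gamma$ in Proposition 4.1. Since $U_*\ge\gamma$, we get $\Gamma_0\ge\gamma_n$, with equality for (4.4). Theorems 4.1 and 4.2 give (i).

For symmetric $Q$ both cases of Theorem 4.1 apply. By (4.1), the exponent in (ii) is therefore valid. For the profile (4.4), the set $E_T$ starts at $T\vee A_1$ and has no gap between that point and $A_n$. Thus $g_T(A_n)=\min[A_n,\,T\vee A_1]$. It follows that $\Gamma_T\le g_T(A_n)-U^*$, which is the expression in (ii). Now apply Theorem 4.3. ∎

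**Corollary 4.2** Let $n\ge1$ and $\kappa>0$, and let $\kappa_n$ be the positive solution of $x^n=(1+x)^{n-1}$. The condition
$$U_{Ij}>\kappa\,U_{jI}\quad\text{for all } j\in J\tag{4.5}$$
implies $P\{x_k\in I\}\to1$, for all landscapes with $n$ wells and all $T>U^*$, if and only if $\kappa\ge\kappa_n$. The same is true if one considers only $I=S^*$.

**Proof** The function $x(1+1/x)^{1-n}$ is strictly increasing and equals $1$ at $\kappa_n$. Suppose that (4.5) holds with $\kappa\ge\kappa_n$. Then $U_*>0$, and $A_m\ge\kappa'B_m$ for all $m$ with some $\kappa'>\kappa_n$. Proposition 4.1 with $\delta=0$ gives $\Gamma_0>0$, and Theorem 4.1 gives convergence.

Conversely, the profile (4.4) with parameters $\delta=0$ and $\kappa_n$ has $\Gamma_0=0$. By (2.1), a landscape with this profile satisfies (4.5) for every $\kappa<\kappa_n$. Theorem 4.2 provides such a landscape, with $I=S^*$, on which convergence fails. ∎

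**Remark on Corollary 4.2** We have $\kappa_1=1$ and $\kappa_2=(1+\sqrt5)/2$. From $\log\kappa_n=(n-1)\log(1+1/\kappa_n)$ we get $\kappa_n\sim n/\log n$. No fixed safety factor, however large, repairs the criterion of [2].

Finally we compare with Ellison [9]. He considers homogeneous chains with $p_{ij}(\epsilon)\asymp\epsilon^{c_{ij}}$ for general nonnegative costs, and takes $I$ to be a union of closed classes of the free graph. His radius is $R=\min_mA_m$. He defines a modified coradius $CR^*\le U^*$ and proves that the mean time to reach $I$ is $O(\epsilon^{-CR^*})$. He concludes that the invariant distribution $\pi$ concentrates on $I$ when $R>CR^*$.

The proof of Theorem 4.1(a) applies to these chains, with the identity $\pi_j=\sum_{i\in D}\pi_iH^D_{ij}$ in place of (3.1). It uses $B_j$ only through the bound $G^I_{jj}\lesssim\epsilon^{-B_j}$. By Ellison's waiting time estimate, we may therefore replace every $B_j$ by $\min[B_j,CR^*]$. This gives $\pi(J)\lesssim\epsilon^{\Gamma'}$ with $\Gamma'\ge\Gamma_0$. Since no deleted interval starts before $R$, we also have $\Gamma'\ge\min[U_*,\,R-CR^*]$, and $U_*>0$ in his setting.

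The test $\Gamma'>0$ thus succeeds whenever his does. It can also succeed when his fails. For the profile with $U_*=3$ and pairs $(3,1)$ and $(10,5)$, the landscapes of Theorem 4.2 have $R=3$ and $CR^*=5$, while $\Gamma_0=2$.

## 5. Conclusion

Comparing the cost of reaching each state with the cost of returning from it overlooks the repeated attempts that a chain makes from intermediate wells. For logarithmic schedules with $T>U^*$, the worst-case effect of these attempts is found by deleting one interval per well from the axis of transition energies. For each admissible profile with $\gamma>0$, the exact exponent is $\Gamma_T$ for symmetric proposals. For general proposals it is $\Gamma_0$ when this is positive, and otherwise convergence can fail. Any stronger guarantee must use information beyond the profile.

## 6. Appendix

Here $C$ denotes constants depending only on $K$ and $|\Omega|$, and $F=\Omega\setminus D$. Vectors are indexed by $F$, and matrices act on them through their restrictions to $F$. The unit vector at $y$ is $\mathbf 1_y$.

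**Proof of Lemma (i)** Let $\mathcal P$ be the compact set of stochastic matrices whose off-diagonal entries are within a factor $K$ of those of $P$. By the Freidlin–Wentzell forest formula (see [8]), each entry of a Green matrix is a ratio of two polynomials in the off-diagonal transition probabilities. These polynomials have nonnegative coefficients and degree at most $|F|$. Hence the Green matrix of every member of $\mathcal P$ is at most $K^{2|\Omega|}G$.

We use the standard policy improvement argument. Fix $y$, and choose $\bar P\in\mathcal P$ whose Green matrix $\bar G$ maximizes $\sum_x\bar G_{xy}$. Put $\psi=\bar G\mathbf 1_y$. We claim that
$$\psi\ge\mathbf 1_y+P'\psi\qquad\text{for all }P'\in\mathcal P.\tag{A.1}$$
Suppose that this fails in row $x$. Replace row $x$ of $\bar P$ by that of $P'$. The result $\tilde P$ belongs to $\mathcal P$ and satisfies $\psi-\tilde P\psi=\mathbf 1_y-\delta\mathbf 1_x$ for some $\delta>0$. Then $\tilde G\mathbf 1_y=\psi+\delta\tilde G\mathbf 1_x$, which contradicts maximality.

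Iterating (A.1) with $P_s,P_{s+1},\dots$ gives
$$\sum_{k\ge s}R^{s,k}\mathbf 1_y\le\psi\le CG\mathbf 1_y .\qquad∎$$

**Proof of Lemma (ii)** We use induction on $|F|$, the empty case being trivial. Choose $w\in F$ maximizing $G_{ww}$, and call this maximum $M$; note that $M\ge1$. Let $h_x=G_{xw}/M$, the probability under $P$ of hitting $w$ before $D$ from $x$. Let $\hat G$ and $\hat R$ correspond to killing on $D\cup\{w\}$, with zero row and column at $w$.

We first treat column $w$. To be at $w$ the chain must have hit it. For $x\ne w$, part (i) therefore gives
$$R^{s,k}_{xw}\le\sum_{t\ge s}\sum_z\hat R^{s,t}_{xz}(P_t)_{zw}\le C\sum_z\hat G_{xz}P_{zw}=Ch_x.\tag{A.2}$$
The bound $R^{s,k}_{xw}\le Ch_x$ is trivial for $x=w$.

Hitting $z$ and then $w$ is one way of hitting $w$, so $G_{xz}h_z\le G_{zz}h_x\le Mh_x$. Thus $Gh\le|\Omega|Mh$.

For $s\le t\le u\le k$, (A.2) gives
$$R^{s,k}\mathbf 1_w=R^{s,t}R^{t,u}R^{u,k}\mathbf 1_w\le CR^{s,t}R^{t,u}h .$$
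Sum over all such pairs $(t,u)$ and apply part (i) twice. This yields
$$(k-s)^2R^{s,k}\mathbf 1_w\le CG^2h\le CM^2h .$$
Combining this with (A.2), we obtain
$$\sum_{s\le k}R^{s,k}_{xw}\le Ch_x\Big(1+\sum_{d\ge1}\min[1,\,M^2/d^2]\Big)\le CMh_x=CG_{xw}.\tag{A.3}$$

For $y\ne w$, split at the last visit to $w$:
$$R^{s,k}_{xy}=\hat R^{s,k}_{xy}+\sum_{t=s}^{k-1}R^{s,t}_{xw}\sum_z(P_t)_{wz}\hat R^{t+1,k}_{zy}.$$
Sum over $s$, using (A.3) and the induction hypothesis for $\hat R$. We get
$$\sum_{s\le k}R^{s,k}_{xy}\le C\Big(\hat G_{xy}+G_{xw}\sum_zP_{wz}\hat G_{zy}\Big)=CG_{xy},$$
where the equality is the same last-visit decomposition for $P$. ∎
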